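\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\tod}{\xrightarrow{\mathfrak{D}}}

\begin{document}

\title[Limit laws for the plug-in estimator of entropy]
{All limit laws for the plug-in estimator of entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the plug-in estimator of Shannon's entropy when the sampled distribution, on a finite or countable alphabet, changes with the sample size in an arbitrary way. All possible limit laws are determined. Up to an affine map, they are the Gauss--Poisson convolutions, the noncentral chi-square laws, and a family of series in independent Poisson variables. We also obtain explicit necessary and sufficient conditions for asymptotic normality, and a Gauss--Poisson approximation which holds for every distribution with an error of optimal order.
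\end{abstract}

\maketitle

\section{Introduction}

For each $n$, let $X_{1,n},\dots,X_{n,n}$ be independent observations from a distribution $p_n$ whose support is an alphabet of $K(n)\le\infty$ letters. Shannon's entropy \cite{Shannon} and its plug-in estimator are
$$
H_n=-\sum_i p_n(i)\ln p_n(i),\qquad \hat H_n=-\sum_i\hat p_n(i)\ln \hat p_n(i),
$$
where $\hat p_n(i)$ is the relative frequency of the letter $i$ in the sample. Put $\sigma_n^2=\Var(\ln p_n(X_{1,n}))$.

For a fixed nonuniform distribution on a finite alphabet, Basharin \cite{Basharin} proved that
\begin{equation}\label{classical}
\frac{\sqrt n}{\sigma_n}(\hat H_n-H_n)\tod N(0,1).
\end{equation}
Paninski \cite{Paninski} extended this to slowly growing alphabets, and Miao and Yu \cite[Theorem 2.1]{MY} obtained \eqref{classical} under the conditions
\begin{equation}\label{MYcond}
K(n)\to\infty,\qquad K(n)=o(\sqrt n\sigma_n),\qquad \frac{\sqrt n\sigma_n}{\ln n}\to\infty .
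\end{equation}
For a fixed distribution on an infinite alphabet, Antos and Kontoyiannis \cite{AK} showed that $\hat H_n$ may converge arbitrarily slowly. Under tail conditions, Zhang and Zhang \cite{ZZ} proved \eqref{classical}, and Yu and Miao \cite{YM} recently supplied a rate. Sufficient conditions for normality under other normalizations come from the theory of multinomial sums; see Morris \cite{Morris}, Medvedev \cite{Medvedev}, Quine and Robinson \cite{QR}, and Mirakhmedov \cite{Mirakhmedov} for recent bounds of Lyapunov type. Entropy estimation with many outcomes is also treated by Mikhailov and Vatutin \cite{MV}.

Non-normal limits are known in particular regimes. Limits of chi-square type for nearly uniform distributions go back to Zubkov \cite{Zubkov}. For very sparse samples, Rempa{\l}a and Weso{\l}owski \cite{RW} found Poisson limits of Pearson's statistic, and Camarri and Pitman \cite{CP} described the limits in the birthday problem with unequal probabilities.

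In this paper we make no assumption on the sequence $(p_n)$. We find every law that can be a limit of $\hat H_n$, and we decide exactly when the limit is normal. The latter is done for arbitrary norming constants, for the mean and standard deviation, and for the constants in \eqref{classical}. The last criterion contains the theorem of Miao and Yu. To our knowledge, neither the classification nor these criteria have appeared before. Below, $c$ and $C$ are positive constants which may differ between occurrences. They are absolute, except in arguments about a given sequence $(p_n)$, where they may depend on that sequence.

\section{Main results}

Write $\lambda_i=np_n(i)$ and $\ell_i=\ln(1+\lambda_i)$, and define
$$
m_n=\sum_ip_n(i)\ell_i,\qquad
B_n^2=\sum_i\lambda_i(\ell_i-m_n)^2+\sum_i\min\{\lambda_i^2,1\}.
$$
These are finite even if $H_n=\infty$. Call the letter $i$ \emph{rare} if $\lambda_i\le\sqrt n$ and \emph{frequent} otherwise, and let
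$$
\mu_n=\sum_{i\text{ rare}}\lambda_i
$$
be the expected number of rare observations. If $\mu_n<n$, let $q_n$ be $p_n$ conditioned on the frequent letters, and let $B_n^*$ be $B_n$ computed for $q_n$. Put
$$
W_n=n(\hat H_n-\ee\hat H_n),\qquad V_n=\Var(W_n).
$$
We use $Z,Z_1,Z_2,\dots$ for standard normal variables and $\Pi_\theta$ for a Poisson variable with mean $\theta$. Such variables are independent when they occur in one formula. Our first result lists the limit laws.

\begin{thm}\label{thm1}
Let $Y$ be a nondegenerate random variable. There exist distributions $p_n$ and constants $c_n\in\mathbb R$, $d_n>0$ such that $(\hat H_n-c_n)/d_n\tod Y$ if and only if, up to a shift and a positive factor, $Y$ has one of the following laws:
\begin{enumerate}
\item[(I)] $Z$, or $\tau Z+\Pi_\mu$ with $\tau\ge0$ and $0<\mu<\infty$;
\item[(II)] $-\big[(Z_1+\theta)^2+Z_2^2+\dots+Z_k^2\big]$ with $k\ge1$ and $\theta\ge0$;
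\item[(III)] $-(2\ln 2)\Pi_\nu-\sum_{i\ge1}\Pi_{\theta_i}\ln\Pi_{\theta_i}$ with $\nu\ge0$, $\theta_1\ge\theta_2\ge\dots\ge0$ and $0<\nu+\sum_i\theta_i^2<\infty$ (one Poisson variable for each $i$).
\end{enumerate}
No further laws arise along subsequences.
\end{thm}

We say that $\hat H_n$ is \emph{asymptotically normal} if $(\hat H_n-c_n)/d_n\tod N(0,1)$ for some $c_n$ and $d_n>0$.

\begin{thm}\label{thm2}
Let $(p_n)$ be any sequence of distributions with $\mu_n\to\mu\in[0,\infty]$.

{\rm(a)} $\hat H_n$ is asymptotically normal if and only if
$$
\begin{cases}
B_n\to\infty,&\text{when }\mu=\infty,\\
B_n/\ln n\to\infty,&\text{when }0<\mu<\infty,\\
B_n^*\to\infty,&\text{when }\mu=0.
\end{cases}
$$

{\rm(b)} The convergence
\begin{equation}\label{standard}
\frac{\hat H_n-\ee\hat H_n}{\sqrt{\Var(\hat H_n)}}\tod N(0,1)
\end{equation}
holds if and only if $B_n\to\infty$ and, when $\mu<\infty$, also $\sqrt{\mu_n}\ln n=o(B_n)$.
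\end{thm}

\begin{rem}\label{remsub}
The convergence of $\mu_n$ is no restriction, here or in Theorem \ref{thm3}. Each form of normality says that a numerical sequence tends to zero, namely a Kolmogorov distance or its infimum over $c_n,d_n$. So it holds if and only if the stated condition holds along every subsequence on which $\mu_n$ converges in $[0,\infty]$.
\end{rem}

For the classical normalization, define
$$
\kappa_{n,j}=\sum_i\lambda_i\ln^j(1+1/\lambda_i),\qquad j=1,2.
$$

\begin{thm}\label{thm3}
Suppose that $0<\sigma_n<\infty$ and $\mu_n\to\mu\in[0,\infty]$. Then \eqref{classical} holds if and only if
\begin{equation}\label{kappa}
\kappa_{n,1}=o(\sqrt n\sigma_n),\qquad \kappa_{n,2}=o(n\sigma_n^2),
\end{equation}
and, when $\mu<\infty$, also $\sqrt{\mu_n}\ln n=o(\sqrt n\sigma_n)$.
\end{thm}

\begin{rem}
Since $\ln(1+x)\le\min\{x,\sqrt x\}$, we have $\kappa_{n,j}\le K(n)$. Thus the second condition in \eqref{MYcond} implies \eqref{kappa}, and the third implies the condition on $\mu_n$. So \cite[Theorem 2.1]{MY} is a special case of the sufficiency part.
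\end{rem}

These theorems rest on a bound valid at every sample size. Let $d_W(X,Y)$ be the Wasserstein distance, that is, the minimum of $\ee|X-Y|$ over all couplings. Put $\beta_n=\ln(3+B_n^2)$.

\begin{thm}\label{thm4}
For every $n$ and every $p_n$ we have $cB_n^2-C\le V_n\le CB_n^2$, and there are $\tau_n,h_n\ge0$ such that
\begin{equation}\label{GP}
d_W\big(W_n,\ \tau_nZ+h_n(\Pi_{\mu_n}-\mu_n)\big)\le C\beta_n .
\end{equation}
If $m_n\le10\beta_n$, one can take $\tau_n^2=V_n$ and $h_n=0$. Otherwise one can take $|h_n-\ln n|\le C\beta_n$. The order of the error is optimal: for some sequence $(p_n)$ with $B_n\to\infty$ and all large $n$,
$$
\inf_{\tau,h,\nu\ge0}d_W\big(W_n,\ \tau Z+h(\Pi_\nu-\nu)\big)\ge c\beta_n .
$$
\end{thm}

\begin{rem}
After standardization, the error in \eqref{GP} is $O(V_n^{-1/2}\ln V_n)$ whenever $V_n\to\infty$. Example \ref{ex4} shows that the Poisson term cannot be dropped.
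\end{rem}

\section{Examples}

The following examples compare the criteria with \eqref{MYcond} and exhibit the non-normal limits.

\begin{exa}[Zipf's law]
Let $p_n(i)=(C_ni)^{-1}$ for $i\le K(n)$, where $K(n)\to\infty$ and $C_n\sim\ln K(n)$. This is the first example of \cite{MY}, where \eqref{MYcond} requires $K(n)=o(\sqrt n\ln K(n))$. We claim that $\hat H_n$ is asymptotically normal if and only if
$$
\ln K(n)=o(n),
$$
and that \eqref{standard} then holds.

Indeed, $\lambda_i=t_n/i$ with $t_n=n/C_n$. If $t_n\to\infty$, then $\ell_1-\ell_2\to\ln2$, so $B_n^2\ge ct_n\to\infty$. Along a subsequence with $\mu_n$ bounded, the letter $1$ is frequent, so $t_n>\sqrt n$ and $B_n/\ln n\to\infty$. Hence Theorem \ref{thm2}(b) applies. If $t_n$ is bounded along a subsequence, so is $B_n^2\le\sum_i(\lambda_i^3+\lambda_i^2)$, and Lemma \ref{bounded} excludes normality. When $t_n\to t\in(0,\infty)$, the proof of that lemma gives the limit (III) with $\nu=0$ and $\theta_i=t/i$.
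\end{exa}

\begin{exa}[A fixed distribution]
Let $p_n=p$, with $p(i)\ne p(j)$ for some letters $i,j$. Then $\ell_i-\ell_j$ has a nonzero limit, so $B_n^2\ge cn$ for large $n$. Thus \eqref{standard} holds with no tail condition, even if the entropy is infinite. If $\Var(\ln p(X_{1,n}))<\infty$, then $\kappa_{n,2}=o(n)$ by dominated convergence, and \eqref{classical} is equivalent to $\kappa_{n,1}=o(\sqrt n)$.
\end{exa}

\begin{exa}[Uniform distributions]
Here $B_n^2=\min\{K(n),n^2/K(n)\}$ and $\mu_n\in\{0,n\}$. Hence $\hat H_n$ is asymptotically normal exactly when $K(n)\to\infty$ and $K(n)=o(n^2)$. This is the familiar range for occupancy statistics; compare \cite{QR,RW}.
\end{exa}

\begin{exa}[A Gauss--Poisson limit]\label{ex4}
Fix $\tau\ge0$ and $\mu>0$, and put $\varepsilon_n=\tau\ln n/\sqrt n$. For large $n$, let
$$
p_n(1)=\frac{1+\varepsilon_n}2\Big(1-\frac\mu n\Big),\qquad
p_n(2)=\frac{1-\varepsilon_n}2\Big(1-\frac\mu n\Big),\qquad p_n(3)=\frac\mu n .
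$$
With $N_i=n\hat p_n(i)$, Lemma \ref{bias} gives
\begin{align*}
n(\hat H_n-H_n)&=-\sum_{i=1}^3(N_i-\lambda_i)\ln(2p_n(i))+O_{\pp}(1)\\
&=(N_3-\mu)\ln n-\varepsilon_n(N_1-N_2-\lambda_1+\lambda_2)+O_{\pp}(1).
\end{align*}
We have $N_3\tod\Pi_\mu$. Given any fixed value of $N_3$, the variable $(N_1-N_2-\lambda_1+\lambda_2)/\sqrt n$ tends to $N(0,1)$. Therefore
$$
\frac{n(\hat H_n-H_n)}{\ln n}\tod\tau Z+\Pi_\mu-\mu .
$$
\end{exa}

\section{Proofs of main results}

We drop the index $n$ where possible, but keep it on $\mu_n$. Let $N_i=n\hat p_n(i)$, $f(x)=x\ln x$ with $f(0)=0$, and $S=\sum_if(N_i)$. Then $n\hat H_n=f(n)-S$ and $W=\ee S-S$. Put
$$
a_i=\ell_i-m,\quad A^2=\sum_i\lambda_ia_i^2,\quad D=\sum_i\min\{\lambda_i^2,1\},\quad L=1+\sup_i|a_i|.
$$
Thus $B^2=A^2+D$, and
\begin{equation}\label{crude}
L\le1+\ln(1+n),\qquad B^2\le n\ln^2(1+n)+n.
\end{equation}
Observing a letter that has already appeared $k$ times raises $S$ by $\delta(k)=f(k+1)-f(k)$. We have $\delta(0)=0$, $\delta(k)=\ln(1+k)+k\ln(1+1/k)$ for $k\ge1$, and $\delta(k+1)-\delta(k)=\int_0^1\!\int_0^1(k+s+t)^{-1}ds\,dt$. Hence
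\begin{equation}\label{d1}
\frac1{k+1}\le\delta(k+1)-\delta(k)\le\frac2{k+1},\qquad
0\le1+\ln(1+k)-\delta(k)\le\frac1{k+1},
\end{equation}
and, by summation,
\begin{equation}\label{d2}
|\delta(k)-\delta(l)|\le4|\ln(1+k)-\ln(1+l)|.
\end{equation}

We use the Efron--Stein inequality \cite[Theorem 3.1]{BLM} in two forms. For a square integrable function $F$ of independent variables, $\Var F\le\frac12\sum_k\ee(F-\tilde F_k)^2$, where $\tilde F_k$ is obtained by resampling the $k$th variable. Also $\Var F\le\sum_k\ee(F-F_k)^2$ for any functions $F_k$ not depending on the $k$th variable.

We begin with several lemmas. The first is due to Chatterjee. Combining it with second order differences, and bounding variances from below by the Hoeffding decomposition, are ideas from \cite{Chatterjee,LP}.

\begin{lem}[{\cite[Theorem 2.2]{Chatterjee}}]\label{chat}
Let $X=(X_1,\dots,X_n)$ have independent coordinates, and let $X'$ be an independent copy. For $J\subset\{1,\dots,n\}$, let $X^J$ be $X$ with $X_j$ replaced by $X_j'$ for $j\in J$. Let $F(X)$ have mean zero and variance $V\in(0,\infty)$. For $j\notin J$ put $U_j^J=F(X^J)-F(X^{J\cup\{j\}})$ and $U_j=U_j^\emptyset$, and let
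$$
T_J=\sum_{j\notin J}U_jU_j^J,\qquad T=\frac12\sum_{|J|<n}\frac{T_J}{\binom n{|J|}(n-|J|)} .
$$
Then
$$
d_W\big(F(X),\sqrt VZ\big)\le\sqrt{\frac{\Var T}V}+\frac1{2V}\sum_{j=1}^n\ee|U_j|^3 .
$$
\end{lem}

\begin{lem}\label{binom}
Let $\eta$ be binomial, let $\lambda>0$ satisfy $\lambda-2\le\ee\eta\le\lambda$, and let $\zeta=\eta$ or $\zeta=\eta+1$. For every integer $r\ge1$,
$$
\|(1+\zeta)^{\pm1}\|_r\le C_r(1+\lambda)^{\pm1},\qquad
\Big\|\ln\frac{1+\zeta}{1+\lambda}\Big\|_r\le\frac{C_r}{\sqrt{1+\lambda}} .
$$
Moreover, $\ee\big|\ln\frac{1+\eta}{1+\lambda}\big|^r\le C\min\{\lambda,1/\lambda\}$ for $r=2,4$.
\end{lem}

\begin{proof}
The first bounds follow from the standard inequalities $\|\eta-\ee\eta\|_r\le C_r\sqrt{1+\ee\eta}$ and $\ee\big[1/((\eta+1)\cdots(\eta+r))\big]\le(\ee\eta)^{-r}$. For the logarithm, use $|\ln x-\ln y|\le|x-y|(1/x+1/y)$ and H\"older's inequality. This also gives the last claim when $\lambda\ge1$. When $\lambda<1$, the expectation is at most $\ee|\eta-\lambda|^r\le C\lambda$.
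\end{proof}

\begin{lem}\label{var}
For all $n$ and $p$, we have $cB^2-C\le V\le CB^2$.
\end{lem}

\begin{proof}
Use the notation of Lemma \ref{chat} with $F=S-\ee S$. Then $U_1=\delta(\eta_{X_1})-\delta(\eta_{X_1'})$, where $\eta_i$ counts the letter $i$ among $X_2,\dots,X_n$. By Lemma \ref{binom},
\begin{equation}\label{logmom}
n\ee|\ln(1+\eta_{X_1})-m|^r\le C\Big(\sum_i\lambda_i|a_i|^r+D\Big),\qquad r=2,4.
\end{equation}
Together with \eqref{d2} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{Umom}
n\ee|U_1|^r\le CL^{r-2}B^2,\qquad r=2,3,4.
\end{equation}
The upper bound follows from the Efron--Stein inequality.

For the lower bound we may assume $n\ge2$. The Hoeffding decomposition gives
$$
V\ge n\Var\big(\ee(S|X_1)\big)+\binom n2\ee\psi(X_1,X_2)^2,
$$
where $\psi$ is $\ee(S|X_1,X_2)$ centered in each variable. Let
$$
g(x)=\ee\delta(\Bin(n-1,x)),\qquad \omega(x)=\ee[\delta(\eta+1)-\delta(\eta)],\quad \eta\sim\Bin(n-2,x).
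$$
By \eqref{d1}, Jensen's inequality and Lemma \ref{binom}, we have $1\le(1+nx)\omega(x)\le C$. Thus $g'(x)=(n-1)\omega(x)\ge\frac12n/(1+nx)$, and so $|g(p(i))-g(p(j))|\ge\frac12|\ell_i-\ell_j|$. Since $\ee(S|X_1=i)$ equals $g(p(i))$ plus a constant, the first term is at least $A^2/4$.

Next, $\ee(S|X_1=i,X_2=j)$ is the sum of a function of $i$, a function of $j$, and $\omega(p(i))I_{\{i=j\}}$. Centering a symmetric kernel $R$ in both variables leaves the second moment $\ee R^2-2\ee[\ee(R|X_1)^2]+(\ee R)^2$. Hence the second term is at least
$$
\binom n2\sum_ip(i)^2\omega(p(i))^2(1-2p(i))\ge cD-C,
$$
because at most three letters have $p(i)>1/4$.
\end{proof}

\begin{lem}\label{normal}
For all $n$ and $p$, we have $d_W(W,\sqrt VZ)\le CL$.
\end{lem}

\begin{proof}
The distance is at most $2\sqrt V$. By Lemma \ref{var} we may therefore assume that $n\ge3$ and $V\ge cB^2$. It suffices to show that
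\begin{equation}\label{TJ}
\Var T_J\le C\,\frac{n-|J|}n\,L^2B^2 .
\end{equation}
Indeed, Minkowski's inequality then gives $\sqrt{\Var T}\le CLB\sum_{l=1}^n(nl)^{-1/2}\le CLB$, and we conclude by Lemma \ref{chat} and \eqref{Umom}.

Apply the Efron--Stein inequality to $T_J$ as a function of the pairs $Y_k=(X_k,X_k')$. A tilde marks the replacement of $Y_k$ by an independent copy $\tilde Y_k$. The summand $j=k$ of $T_J-\tilde T_J$ is present only for $k\notin J$, and its second moment is at most $4\ee U_1^4\le CL^2B^2/n$. So \eqref{TJ} follows if, for each $k$,
\begin{equation}\label{off}
\ee\Big(\sum_{j\notin J,\,j\ne k}|U_jU_j^J-\tilde U_j\tilde U_j^J|\Big)^2\le C(n-|J|)\frac{B^2}{n^2}.
\end{equation}

Let $\eta_{j,x}$ and $\eta_{j,x}^J$ count the letter $x$ in $X$ and in $X^J$ outside the positions $j,k$. Each has the law $\Bin(n-2,p(x))$, and these counts are independent of $(Y_j,Y_k,\tilde Y_k)$. We have
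$$
U_j=\delta\big(\eta_{j,X_j}+I_{\{X_k=X_j\}}\big)-\delta\big(\eta_{j,X_j'}+I_{\{X_k=X_j'\}}\big),
$$
and similar formulas hold for $U_j^J$, $\tilde U_j$ and $\tilde U_j^J$. By \eqref{d1},
\begin{gather*}
|U_jU_j^J-\tilde U_j\tilde U_j^J|\le4\sum_zI_{\{z\in Y_j\}}G_{j,z},\\
G_{j,z}=\Big(\frac1{1+\eta_{j,z}}+\frac1{1+\eta_{j,z}^J}\Big)\big(|U_j^J|+|\tilde U_j|\big),
\end{gather*}
where $z$ runs over the four coordinates of $(Y_k,\tilde Y_k)$. Fix one of them, and let $R_z=\#\{l\ne k:z\in Y_l\}$. By the Cauchy--Schwarz inequality,
$$
\Big(\sum_jI_{\{z\in Y_j\}}G_{j,z}\Big)^2\le\sum_jI_{\{z\in Y_j\}}R_zG_{j,z}^2 .
$$

Condition on $(Y_j,Y_k,\tilde Y_k)$, with $z=x$ and with $Y_j$ equal to $(x,y)$ or $(y,x)$. Then $R_z-1$ is binomial with mean at most $2\lambda_x$. Since $t\mapsto e^{-t/2}$ is a contraction on $[0,\infty)$, we have $(1+\lambda_y)^{-1/2}\le(1+\lambda_x)^{-1/2}+|\ell_x-\ell_y|$. So, by \eqref{d2} and Lemma \ref{binom}, the conditional $L^r$ norms of $U_j^J$ and $\tilde U_j$ are at most $C_r\big(|\ell_x-\ell_y|+(1+\lambda_x)^{-1/2}\big)$. H\"older's inequality and Lemma \ref{binom} now give
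$$
\ee\big[I_{\{z\in Y_j\}}R_zG_{j,z}^2\big]
\le C\sum_{x,y}\frac{p(x)^2p(y)}{1+\lambda_x}\Big((\ell_x-\ell_y)^2+\frac1{1+\lambda_x}\Big)
\le C\,\frac{2A^2+D}{n^2}.
$$
Summing over $j$ and the four choices of $z$ proves \eqref{off}.
\end{proof}

The next lemma separates the effect of a random sample size from the remaining fluctuations.

\begin{lem}\label{random}
Let $S_k$ be the statistic $S$ for the first $k$ terms of an i.i.d.\ sequence with any discrete law $\rho$. Let $M$ be an independent binomial variable with mean $u$. There are constants $\alpha$, $w$ and $0\le\gamma\le1+\ln(1+u)$, and a coupling of $(M,S_M)$ with a standard normal $Z$ independent of $M$, such that
$$
\ee|S_M-\alpha-\gamma M-wZ|\le C\ln(2+u).
$$
\end{lem}

\begin{proof}
Put $g_k=\ee S_k$, $w_k=\sqrt{1+\Var S_k}$ and $l=\lfloor u\rfloor$. By Lemma \ref{normal} and \eqref{crude}, $d_W(S_k-g_k,w_kZ)\le C\ln(2+k)$. Using an optimal coupling on each event $\{M=k\}$, we get $Z$ independent of $M$ with
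$$
\ee|S_M-g_M-w_MZ|\le C\ln(2+u).
$$
It remains to approximate $g_M$ and $w_M$.

Let $\gamma=g_{l+1}-g_l$, so that $0\le\gamma\le\delta(l)\le1+\ln(1+u)$. With $\eta_i\sim\Bin(j,\rho(i))$, the second differences satisfy
$$
0\le g_j'':=g_{j+2}-2g_{j+1}+g_j=\sum_i\rho(i)^2\,\ee[\delta(\eta_i+1)-\delta(\eta_i)]\le\frac C{j+1}.
$$
The quantity $g_k-g_l-\gamma(k-l)$ equals $\sum_{j=l}^{k-2}(k-1-j)g_j''$ for $k\ge l$, and $\sum_{j=k}^{l-1}(j-k+1)g_j''$ for $k<l$. In the second sum, $(j-k+1)/(j+1)\le(l-k)/l$. So both sums are at most $C(k-l)^2/(l+1)$, and
$$
\ee|g_M-g_l-\gamma(M-l)|\le C.
$$

Now let $k\ge1$ and $\xi=S_{k+1}-S_k$. By \eqref{d2}, \eqref{logmom} and Lemma \ref{var} for sample size $k+1$, we have $\Var\xi\le Cw_{k+1}^2/k$. The conditional mean of $\xi$ given the first $k$ terms is $G=\sum_i\rho(i)\delta(N_i)$, where $N_i$ are the counts among those terms. By the Efron--Stein inequality, \eqref{d1} and Lemma \ref{binom},
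$$
\Var G\le Ck\sum_i\frac{\rho(i)^3}{(1+k\rho(i))^2}\le\frac Ck .
$$
Hence
$$
|w_{k+1}^2-w_k^2|=|2\Cov(S_k,G)+\Var\xi|\le\frac{Cw_k}{\sqrt k}+\frac{Cw_{k+1}^2}k .
$$
Divide by $w_k+w_{k+1}$, and note that $w_{k+1}\le C\sqrt k\ln(2+k)$ by \eqref{crude} and Lemma \ref{var}. We obtain $|w_{k+1}-w_k|\le C\ln(2+k)/\sqrt{k+1}$, which also holds for $k=0$. Therefore
$$
|w_k-w_l|\le C\ln(2+k+l)\,|\sqrt k-\sqrt l|.
$$
Since $\ee(\sqrt M-\sqrt l)^2\le3$, the Cauchy--Schwarz inequality gives $\ee|w_M-w_l|\le C\ln(2+u)$. Take $w=w_l$ and $\alpha=g_l-\gamma l$.
\end{proof}

Put $b=3+B^2=e^\beta$. We call $(n,p)$ \emph{exceptional} if $m>10\beta$.

\begin{lem}\label{dich}
If $(n,p)$ is not exceptional, then $L\le1+10\beta$. If it is exceptional, then $b^{10}\le1+n$, the frequent letters are exactly those with $|a_i|\le1$, and each of them has $\lambda_i\ge n/(30b)$. In this case, moreover,
$$
\mu_n\le B^2,\qquad\mu_nm^2\le2B^2,\qquad L\le1+m,\qquad|m-\ln n|\le\beta+2 .
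$$
\end{lem}

\begin{proof}
In every case $\sum_{|a_i|>1}\lambda_i\le B^2$. So $|a_i|>1$ implies $\ell_i\le\beta$, and $-m\le a_i\le\beta$ for all $i$. This gives both bounds on $L$.

Let $m>10\beta$. From $m\le\ln(1+n)$ we get $b^{10}\le1+n$. As $b\ge3$, it follows that $\sqrt n>30b$. Thus the letters with $|a_i|>1$ are rare, and they satisfy $|a_i|\ge m-\beta\ge0.9m$. Each of the other letters has $1+\lambda_i\ge e^{m-1}\ge2$, so there are at most $D\le b$ of them. Summing their $\lambda_i$ gives $n/2\le n-b\le be^{m+1}$. Hence $m\ge\ln n-\beta-2$, and each of these letters has
$$
\lambda_i\ge e^{m-1}/2\ge n/(30b)>\sqrt n.
$$
The bounds on $\mu_n$ now follow from $\sum_i\lambda_ia_i^2\le B^2$.
\end{proof}

When $\mu_n<n$, splitting the sample into frequent and rare observations gives the representation
\begin{equation}\label{split}
S=S'_{n-M}+S''_M,\qquad M\sim\Bin(n,\mu_n/n).
\end{equation}
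Here $S'_k$ is computed from an i.i.d.\ sequence with law $q=q_n$, and $S''_k$ from an i.i.d.\ sequence whose law is $p$ conditioned on the rare letters (any law if $\mu_n=0$). The two sequences and $M$ are independent.

\begin{lem}\label{exc}
If $(n,p)$ is exceptional, then for $0\le k<n$,
\begin{equation}\label{incr}
\ee|S'_{k+1}-S'_k-m-1|\le C\Big(\sqrt{\frac bn}+\frac{(n-k)\ln n}n\Big).
\end{equation}
Moreover, \eqref{GP} holds with $h>0$, $|h-\ln n|\le C\beta$ and $0\le\tau\le C(B+\beta)$.
\end{lem}

\begin{proof}
The left side of \eqref{incr} is at most $C\ln n$, so we may assume $k\ge n/2$. Given that the new letter is $i$, the increment $S'_{k+1}-S'_k$ is $\delta(\eta)$ with $\eta\sim\Bin(k,q(i))$. Here $kq(i)=\lambda_ik/(n-\mu_n)\ge n/(60b)$. By \eqref{d1} and Lemma \ref{binom},
$$
\ee|\delta(\eta)-1-\ln(1+kq(i))|\le C\sqrt{b/n}.
$$
Also $|\ln(1+kq(i))-\ell_i|\le2(n-k+b)/n$ and $\sum_iq(i)|a_i|\le\sqrt{2b/n}$. These three bounds prove \eqref{incr}.

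Sum \eqref{incr} over $n-M\le k<n$. Since $\mu_n\le b\le(1+n)^{1/10}$, we get
$$
\ee|S'_n-S'_{n-M}-(m+1)M|\le C\Big(\mu_n\sqrt{\frac bn}+\frac{\ln n}n\,\ee M^2\Big)\le C .
$$
For frequent $i$ we have $0\le\ln(1+nq(i))-\ell_i\le\ln2$ and $|a_i|\le1$. So the parameter $L$ of $(n,q)$ is at most $4$. By Lemma \ref{normal}, $S'_n$ is within Wasserstein distance $C$ of a normal variable. It is also independent of $(M,S''_M)$, to which we apply Lemma \ref{random}.

Inserting these approximations in \eqref{split} and merging the two independent normal terms, we obtain constants $\alpha'$, $\tau\ge0$ and a coupling such that
$$
\ee|-S-\alpha'-\tau Z-hM|\le C\beta,\qquad h=m+1-\gamma,
$$
with $Z$ independent of $M$ and $0\le\gamma\le1+\beta$. Thus $h>0$ and $|h-\ln n|\le C\beta$. Centering at most doubles the error. Coupling each Bernoulli summand of $M$ with a Poisson variable gives $d_W(M,\Pi_{\mu_n})\le\mu_n^2/n$, and $h\mu_n^2/n\le C$. This proves \eqref{GP}. Finally, by Jensen's inequality,
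\[
\tau\ee|Z|\le\ee|\tau Z+h(\Pi_{\mu_n}-\mu_n)|\le\sqrt V+C\beta\le C(B+\beta).\qedhere
\]
\end{proof}

From now on, $n$ may tend to infinity along any subsequence. The parameters $\theta_i$ in the next proof play the same role as those in the birthday problem of \cite{CP}.

\begin{lem}\label{bounded}
Suppose that $B_n$ is bounded. Then along a subsequence either $\pp(\hat H_n=c_n)\to1$ for some constants $c_n$, or $(\hat H_n-c_n)/d_n$ converges to a law {\rm(II)} or {\rm(III)} for some $c_n$ and $d_n>0$. In particular, $\hat H_n$ is not asymptotically normal.
\end{lem}

\begin{proof}
We may assume that $m_n\to\infty$ or that $m_n$ is bounded.

Let $m_n\to\infty$. Then $(n,p_n)$ is eventually exceptional, and $\mu_n\to0$ by Lemma \ref{dich}. Samples from $p_n$ and from $q_n$ are within total variation distance $\mu_n$, so we may sample from $q_n$. Every frequent letter has $\lambda_i\ge cn$, and hence $|a_i|\le B_n/\sqrt{\lambda_i}=O(n^{-1/2})$. So any two frequent letters satisfy $\lambda_i/\lambda_j=1+O(n^{-1/2})$. Along a subsequence the number of frequent letters is a constant $k$, and after relabeling
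\begin{equation}\label{local}
\sqrt n\,(q_n(i)-1/k)\to t_i,\qquad1\le i\le k,\qquad \sum_it_i=0.
\end{equation}
If $k=1$, then $\pp(\hat H_n=0)\to1$. If $k\ge2$, Taylor's formula gives
$$
2n(\ln k-\hat H_n)=kn\sum_{i=1}^k(\hat p_n(i)-1/k)^2+o_{\pp}(1).
$$
By the multivariate central limit theorem, the limit is chi-square with $k-1$ degrees of freedom and noncentrality $k\sum_it_i^2$. This gives (II).

Let $m_n$ be bounded. Then $\lambda_i\le\max\{B_n^2,e^{m_n+1}\}\le C$, so $\sum_i\lambda_i^2\le CD\le C$. Arrange the $\lambda_i$ in decreasing order, adding zeros if the alphabet is finite. By a diagonal argument and Fatou's lemma, along a subsequence
\begin{equation}\label{sparse}
\lambda_i\to\theta_i\ \text{ for each }i,\qquad\sum_i\lambda_i^2\to\sum_i\theta_i^2+2\nu<\infty,\qquad\nu\ge0 .
\end{equation}
The $(k+1)$th observation changes $S$ only if it repeats an earlier letter, which has probability at most $k\sum_ip_n(i)^2\le Ck/n^2$. So replacing the sample size $n$ by an independent $\Pi_n$ changes $S$ with probability at most $Cn^{-2}\ee[|\Pi_n-n|(\Pi_n+n)]\to0$. We may thus take the $N_i$ to be independent Poisson variables with means $\lambda_i$.

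Choose $j_n\to\infty$ so slowly that $\sum_{i\le j_n}|\lambda_i-\theta_i|\to0$. Then $\sum_{i\le j_n}f(N_i)\tod\sum_if(\Pi_{\theta_i})$. This series has finitely many nonzero terms almost surely, since $\sum_i\pp(\Pi_{\theta_i}\ge2)<\infty$. For the other letters, $\sup_{i>j_n}\lambda_i\le Cj_n^{-1/2}$ and $\sum_{i>j_n}\lambda_i^2\to2\nu$. Hence, with probability tending to one, none of them appears more than twice, and the number appearing twice converges in law to $\Pi_\nu$. Therefore
$$
S\tod(2\ln2)\Pi_\nu+\sum_if(\Pi_{\theta_i}).
$$
This gives (III), unless $\nu$ and all $\theta_i$ vanish. In that case $\pp(S\ne0)\le\sum_i\lambda_i^2\to0$.

Finally, a sequence with $\pp(\hat H_n=c_n)\to1$ has no nondegenerate limit under any normalization, and the laws (II) and (III) are supported on a half-line. The last claim follows from the convergence of types theorem.
\end{proof}

The last lemma concerns the decomposition used in \cite{Paninski,MY}. When $\sigma_n<\infty$, write
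$$
n(\hat H_n-H_n)=\Lambda-Q,\qquad
\Lambda=\sum_{k=1}^n\big(-\ln p(X_k)-H_n\big),\qquad Q=\sum_iN_i\ln\frac{N_i}{\lambda_i}.
$$
Put $u_i=\ln(1+1/\lambda_i)$ and $\kappa_j=\kappa_{n,j}=\sum_i\lambda_iu_i^j$.

\begin{lem}\label{bias}
If $\sigma_n<\infty$, then $Q\ge0$ and
$$
1+D\le C\kappa_1,\qquad c\kappa_1-1\le\ee Q\le\kappa_1,\qquad\Var Q\le C(\kappa_2+D).
$$
\end{lem}

\begin{proof}
The first bound follows from $\lambda_iu_i\ge(\ln2)\min\{\lambda_i,1\}$. Next, $Q=\sum_iQ_i$ with
$$
Q_i=N_i\ln(N_i/\lambda_i)-N_i+\lambda_i\ge(\sqrt{N_i}-\sqrt{\lambda_i})^2.
$$
With $\eta_i\sim\Bin(n-1,p(i))$, Jensen's inequality gives $\ee Q_i=\lambda_i\ee\ln((1+\eta_i)/\lambda_i)\le\lambda_iu_i$. If $\lambda_i\le1/2$, the same identity gives $\ee Q_i\ge\lambda_i\ln(1/\lambda_i)\ge\lambda_iu_i/2$.

If $1/2<\lambda_i\le n/2$, then $\Var N_i\ge\lambda_i/2$ and $\ee(N_i-\lambda_i)^4\le C\lambda_i^2$. So $\ee|N_i-\lambda_i|\ge c\sqrt{\lambda_i}$ by H\"older's inequality, and
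$$
\ee Q_i\ge\frac{(\ee|N_i-\lambda_i|)^2}{\ee(\sqrt{N_i}+\sqrt{\lambda_i})^2}\ge c\ge c\lambda_iu_i .
$$
At most one letter remains, which proves the bounds on $\ee Q$.

Finally, $Q=S-\sum_k\ln\lambda_{X_k}$. By the Efron--Stein inequality, \eqref{d1}, Lemma \ref{binom} and $(1+\lambda_i)^{-1}\le u_i$,
\[
\Var Q\le\sum_i\lambda_i\,\ee\big(\delta(\eta_i)-1-\ell_i+u_i\big)^2\le C(\kappa_2+D).\qedhere
\]
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
By Lemmas \ref{var} and \ref{normal},
\begin{equation}\label{suff}
B_n\to\infty\ \text{ and }\ L=o(B_n)\quad\Longrightarrow\quad W_n/\sqrt{V_n}\tod N(0,1).
\end{equation}
Pass to a subsequence with $\mu_n\to\mu\in[0,\infty]$. There are three cases.

\emph{Case 1: $\mu=\infty$.} Lemma \ref{dich} gives $L\le1+10\beta_n+B_n\sqrt{2/\mu_n}$. So \eqref{suff} applies if $B_n\to\infty$. Otherwise Lemma \ref{bounded} applies along a subsequence.

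\emph{Case 2: $0<\mu<\infty$.} If $B_n/\ln n\to\infty$, then \eqref{suff} applies by \eqref{crude}. Otherwise $B_n=O(\ln n)$ along a subsequence, and there $\beta_n=O(\ln\ln n)$. The frequent letters eventually carry at least half of the mass, so $m_n\ge\frac14\ln n$ and $(n,p_n)$ is exceptional. By Lemma \ref{exc}, along a further subsequence
$$
W_n/\ln n\tod\tau Z+\Pi_\mu-\mu
$$
for some $\tau\ge0$. This law is not normal, since its third cumulant is $\mu$.

\emph{Case 3: $\mu=0$.} Samples from $p_n$ and from $q_n$ are within total variation distance $\mu_n$. They therefore give the same limits under every normalization. The law $q_n$ has no rare letters, so by Lemma \ref{dich} its parameter $L$ is at most $1+10\ln(3+(B_n^*)^2)$, whether or not it is exceptional. Thus \eqref{suff} applies to $q_n$ if $B_n^*\to\infty$. Otherwise Lemma \ref{bounded} applies to $q_n$ along a subsequence.

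In each case, along some subsequence, $\hat H_n$ either equals a constant with probability tending to one or has a limit in the list. By the convergence of types theorem, every nondegenerate limit is in the list, up to a shift and a positive factor.

Conversely, the laws (I) arise in Basharin's theorem and in Example \ref{ex4}. The laws (II) arise from $p_n(i)=1/k+t_i/\sqrt n$, as in \eqref{local}. For (III), give probability $\theta_i/n$ to each letter $i\le\sqrt n$ with $\theta_i>0$. Spread the remaining mass, which tends to one, evenly over $\lceil n^2/(2\nu)\rceil$ new letters, or over $n^3$ new letters if $\nu=0$. Then \eqref{sparse} holds after reordering, and the proof of Lemma \ref{bounded} gives the required limit.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
The three cases above prove (a), and Cases 1 and 2 prove (b) when $\mu>0$. So let $\mu_n\to0$, and use the representation \eqref{split}.

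Suppose that $B_n\to\infty$ and $\sqrt{\mu_n}\ln n=o(B_n)$. Both $S''_M$ and $S'_n-S'_{n-M}$ lie between $0$ and $M(1+\ln n)$. Hence
$$
\|S-S'_n\|_2\le C\sqrt{\mu_n}\ln n=o(\sqrt{V_n}).
$$
It follows that $\Var S'_n\sim V_n\to\infty$, so $B_n^*\to\infty$ by Lemma \ref{var}. By Case 3, the standardized $S'_n$ tends to $N(0,1)$. The last display then gives \eqref{standard}.

Conversely, assume \eqref{standard}. Then $B_n\to\infty$ by Lemma \ref{bounded}. The variables $W_n^2/V_n$ are uniformly integrable, because they have mean one and converge in law to $Z^2$. Since $\pp(M=1)\to0$, we get
\begin{equation}\label{ui}
\ee\big(W_n^2I_{\{M=1\}}\big)=o(V_n)=o(B_n^2).
\end{equation}
Suppose that $\sqrt{\mu_n}\ln n\ge\varepsilon B_n$ along a subsequence, for some $\varepsilon>0$. There $B_n=o(\ln n)$. As in Case 2, $(n,p_n)$ is eventually exceptional, and $m_n\sim\ln n$ by Lemma \ref{dich}. Since $S''_1=0$, \eqref{incr} gives
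$$
\ee(W_n|M=1)-\ee(W_n|M=0)=\ee(S'_n-S'_{n-1})\sim\ln n.
$$
Also $|\ee(W_n|M=0)|\le\sqrt{V_n/\pp(M=0)}=o(\ln n)$. As $\pp(M=1)\sim\mu_n$, it follows that
$$
\ee\big(W_n^2I_{\{M=1\}}\big)\ge(1+o(1))\mu_n\ln^2n\ge(1+o(1))\varepsilon^2B_n^2,
$$
which contradicts \eqref{ui}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
Put $s=\sqrt n\sigma_n$, so that $s^2=\Var\Lambda=n\Var(\ln\lambda_{X_1})$. The map $x\mapsto\ln(1+e^x)$ is $1$-Lipschitz, and $\ln\lambda_i=\ell_i-u_i$. Hence
\begin{equation}\label{As}
A\le s\le A+\sqrt{\kappa_2}.
\end{equation}
Assume \eqref{kappa}. Lemma \ref{bias} gives $s\to\infty$, $D=o(s)$, $\ee Q=o(s)$ and $\Var Q=o(s^2)$. Consequently $V_n\sim s^2$, and $B_n\sim s$ by \eqref{As}. Thus \eqref{classical} is equivalent to \eqref{standard}, and by Theorem \ref{thm2}(b) it is equivalent to the stated condition on $\mu_n$. It remains to show that \eqref{classical} implies \eqref{kappa}.

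Assume \eqref{classical}. The variables $\Lambda/s$ have mean zero and variance one, so they are uniformly integrable and $(\Lambda/s,Q/s)$ is tight. Every subsequential limit $(\Lambda_0,Q_0)$ satisfies $\ee\Lambda_0=0$, $\Lambda_0-Q_0\sim N(0,1)$ and $Q_0\ge0$. Hence $Q_0=0$. This shows that $Q/s\to0$ in probability and $\Lambda/s\tod N(0,1)$.

By Lemmas \ref{var} and \ref{bias} and by \eqref{As},
$$
\Var Q\le2s^2+2V_n\le C(s^2+D)\le C(s^2+\ee Q+1).
$$
For large $n$ a median of $Q$ is at most $s$, so $\ee Q\le s+\sqrt{\Var Q}$. These two inequalities give $\ee Q\le C(s+1)$, and then $B_n^2\le s^2+C(s+1)$. Lemma \ref{bounded} now forces $s\to\infty$. Therefore $Q/s$ is bounded in $L^2$, so $\ee Q=o(s)$. By Lemma \ref{bias}, $\kappa_1=o(s)$.

Since $\Lambda$ has i.i.d.\ summands and $\Lambda/s\tod N(0,1)$, the Lindeberg--Feller theorem shows that these summands satisfy Lindeberg's condition. The value of a summand at the letter $i$ is
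$$
y_i=-\ln p(i)-H_n=u_i-\ell_i+m-\kappa_1/n .
$$
Fix $\varepsilon>0$. For large $n$, $u_i>\varepsilon s$ implies $\ell_i\le1$ and hence $y_i\ge u_i/2$. Thus
$$
\kappa_2\le\varepsilon s\kappa_1+4\sum_i\lambda_iy_i^2I_{\{y_i>\varepsilon s/2\}}=o(s^2),
$$
which completes the proof of \eqref{kappa}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm4}}]
The variance bounds are Lemma \ref{var}. The bound \eqref{GP} follows from Lemmas \ref{normal} and \ref{dich} if $m_n\le10\beta_n$, and from Lemma \ref{exc} otherwise.

For the lower bound, let $p_n(1)=1/3$, and spread the remaining mass evenly over $n^4$ letters. Then $B_n^2$ is of order $n\ln^2n$, so $\beta_n\sim\ln n$. Since $f(k)\le k(k-1)$, we have $\ee\sum_{i\ge2}f(N_i)\le n^{-2}$. Also $0\le f(x)-f(\lambda)-f'(\lambda)(x-\lambda)\le(x-\lambda)^2/\lambda$. Therefore
$$
d_W\big(W_n,f'(n/3)Y_n\big)\le C,\qquad Y_n=n/3-N_1,
$$
where $f'(n/3)\sim\ln n$. So it suffices to bound $\varepsilon=d_W(Y_n,G)$ away from zero, uniformly over $G=\tau Z+h(\Pi_\nu-\nu)$ with $\tau,h,\nu\ge0$. We may assume that $\varepsilon\le1$ and that $n$ is large.

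Let $\varphi$ and $\varphi_G$ be the characteristic functions of $Y_n$ and $G$. For $0\le t\le n^{-1/2}$, their continuous logarithms satisfy
$$
\ln\varphi(t)=-\frac{nt^2}9+\frac{\mathrm{i}nt^3}{81}+O(nt^4),\qquad
\operatorname{Im}\ln\varphi_G(t)=\nu(\sin ht-ht)\le0 .
$$
On this interval $|\varphi|\ge1/2$ and $|\varphi-\varphi_G|\le\varepsilon n^{-1/2}$. So the two logarithms differ by at most $4\varepsilon n^{-1/2}$. Comparing imaginary parts at $t=n^{-1/2}$ gives $4\varepsilon\ge1/81-O(n^{-1/2})$, as required.
\end{proof}

\end{document}
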